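# A Cramér–Wold theorem for multi-relational graphons

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-relational graphon is a vector of $r$ graphons, taken up to one common relabeling. A weighted average of its relations is an ordinary graphon, which we call an aggregate. We ask whether the aggregates, each known only up to its own relabeling, determine the multi-relational graphon, as projections determine the law of a random vector. The answer is topological. For a compact semialgebraic set $K$, all multi-relational graphons with values in $K$ are determined by their $s$-tuples of aggregates if and only if $\dim K\le s$ and $H_s(K;\mathbb R)=0$. For single aggregates this says that $K$ is a forest. When the condition fails, no finite-dimensional space of smooth nonlinear aggregation rules restores uniqueness. We give an exact criterion for arbitrary distributions of values, and show that uniqueness holds as soon as $r-s$ relations have singular value distributions. We also identify all subgraph statistics that can be recovered from aggregates.

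**Keywords** Multi-relational graphon · Layer aggregation · Cramér–Wold theorem · Identifiability · Homology

## 1 Introduction

Relational data usually contain several relations on one set of objects, whereas most tools for large networks accept a single graph. A common remedy is to merge the relations into a weighted average. One average clearly loses information. It is less clear what is lost when the large-scale structure of every average is known.

Alvarado et al. (2022) provide a setting in which this can be made precise. They represent the limit of a sequence of graphs with $r$ relations by a vector $W=(W_1,\dots,W_r)$ of graphons, and compare two such vectors after one relabeling common to all coordinates. Their Lemma 1 bounds the sum of the cut distances of the individual relations by this joint distance. There is no converse, because the separate relations do not record how they are aligned.

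The marginals of a random vector have the same defect. There the theorem of Cramér and Wold (1936) removes it: the laws of all linear combinations determine the joint law. Since convex combinations of graphons are graphons, we can ask the corresponding question.

*Do the unlabeled graphons $\lambda_1W_1+\dots+\lambda_rW_r$ determine the unlabeled multi-relational graphon $W$?*

Equivalently, we ask whether convergence of multi-relational graphs can be checked one aggregate at a time. More generally, we allow $s<r$ aggregates to be observed jointly.

The answer is yes for stepfunctions, which are dense, but no in general. Our main result, Theorem 1, shows that on semialgebraic sets of values the only obstruction is an $s$-dimensional cycle. Single aggregates suffice when the values of $W$ lie on a tree, and can fail when they lie on a circle. Pairs of aggregates suffice on a Klein bottle, and can fail on a torus. Theorems 2 and 3 treat distributions of values without any regularity. Theorem 4 shows that the subgraph statistics determined by the aggregates of every $W$ are exactly the polynomials in subgraph densities of those aggregates.

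Section 2 fixes notation and recalls the results we use. Section 3 defines aggregates and gives an explicit example. Sections 4 and 5 state the theorems, whose proofs are collected in Sect. 6. Section 7 discusses earlier work, and Sect. 8 concludes.

## 2 Background

### 2.1 Basic notation

Throughout, $1\le s<r$ and $[n]=\{1,\dots,n\}$. A *measure* on a Euclidean space is a finite signed Borel measure with compact support. Its image under a map $\phi$ is $\phi_*\tau$, and $\tau\ll\nu$ denotes absolute continuity.

A measure, or more generally a compactly supported distribution, is determined by its transform $\hat\tau(\xi)=\int e^{\xi\cdot z}\,d\tau(z)$. Applying $-\partial_j$ to $\tau$ multiplies $\hat\tau$ by $\xi_j$. If a matrix $\Lambda$ has rows $\lambda_1,\dots,\lambda_s$, then

$$\widehat{\Lambda_*\tau}(y)=\hat\tau(y_1\lambda_1+\dots+y_s\lambda_s). \tag{1}$$

In particular, if $\Lambda_*\tau=0$ for every $\Lambda$, then $\tau=0$. This is the classical Cramér–Wold theorem.

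### 2.2 Multi-relational graphons

A *kernel* is a bounded symmetric measurable map $W:\Omega^2\to\mathbb R^d$, where $\Omega$ is a standard probability space. Pulling back along a measure-preserving map, we may always take $\Omega=[0,1]$. For independent points $x_1,x_2,\dots$ of $\Omega$, put

$$\mathbb H(n,W)=\big(W(x_i,x_j)\big)_{1\le i<j\le n}.$$

We write $W\cong V$ if $\mathbb H(n,W)$ and $\mathbb H(n,V)$ have the same law for every $n$. The *value law* $\nu_W$ is the law of $W(x_1,x_2)$.

A *multi-relational graphon* is a kernel with values in $[0,1]^r$. The cut distance is

$$\delta^{[r]}_\square(W,V)=\inf_\sigma\sum_{k=1}^r\|W_k-V_k^\sigma\|_\square ,\qquad \|U\|_\square=\sup_{S,T\subseteq[0,1]}\Big|\int_{S\times T}U\Big|,$$

where $\sigma$ ranges over measure-preserving bijections and $V^\sigma(x,y)=V(\sigma x,\sigma y)$. Graphons at distance zero are identified. A multi-relational graph is identified with the stepfunction of its adjacency matrices.

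We use three results of Alvarado et al. (2022). The resulting metric space is compact (their Theorem 3), multi-relational graphs are dense in it (their Theorem 4), and $\mathbb E\,\delta^{[r]}_\square(W,\mathbb H(n,W))\to0$ (their Eq. (19)). The next lemma is standard for $r=1$ (Borgs et al., 2010).

**Lemma 1** *Two multi-relational graphons satisfy $\delta^{[r]}_\square(W,V)=0$ if and only if $W\cong V$.*

*Proof* If $W\cong V$, the sampling result just quoted gives distance zero. Conversely, suppose that $\|W_k-V_k^{\sigma_j}\|_\square\to0$ for all $k$. Then $V_k^{\sigma_j}\to W_k$ weakly in $L^2$, so $\|W_k\|_2\le\|V_k\|_2$. By symmetry the norms are equal, and the convergence is strong. Hence $\mathbb H(n,V^{\sigma_j})$, whose law does not depend on $j$, converges in probability to $\mathbb H(n,W)$. □

### 2.3 Motifs and statistics

A *motif* is a loopless multigraph $F$ with a labeling $c:E(F)\to[r]$. Its density is

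$$t(F,c,W)=\int\prod_{e=uv\in E(F)}W_{c(e)}(x_u,x_v)\,dx .$$

A *statistic* is a finite linear combination of motif densities, constants included. This covers the signed and quantum multi-relational graphs of Alvarado et al. (2022). Motif densities are the mixed moments of the arrays $\mathbb H(n,W)$, and they multiply over components. Thus $W\cong V$ exactly when all connected motifs have equal densities.

### 2.4 Semialgebraic sets

A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. We use three facts about a compact semialgebraic set $K\subset\mathbb R^r$.

- **(S1)** There is a homeomorphism from a finite simplicial complex onto $K$ that is $C^1$ on every closed simplex (Ohmoto & Shiota, 2017).
- **(S2)** If $\dim K\le s$, then all matrices $\Lambda$ in a dense open subset of $\mathbb R^{s\times r}$ have finite fibres on $K$. This is Noether normalization for the Zariski closure of $K$.
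- **(S3)** If $\Lambda$ has finite fibres on $K$, then any cube containing $\Lambda(K)$ has a finite semialgebraic triangulation such that, over each open simplex, $\Lambda|_K$ is a trivial finite covering, possibly empty. This combines Hardt's triviality theorem with the triangulation theorem (Bochnak et al., 1998, Chap. 9).

## 3 Aggregates of multi-relational graphons

**Definition 1** (*Aggregates*) An *$s$-fold aggregate* of $W$ is a kernel $\Lambda W$, where $\Lambda$ is a nonnegative $s\times r$ matrix with row sums one. We write $W\equiv_sV$ if $\Lambda W\cong\Lambda V$ for all such $\Lambda$. A multi-relational graphon $W$ is *$s$-determined* if every multi-relational graphon $V\equiv_sW$ satisfies $V\cong W$.

**Lemma 2** *If $W\equiv_sV$, then $\Lambda W\cong\Lambda V$ for every real $s\times r$ matrix $\Lambda$, and $\nu_W=\nu_V$.*

*Proof* Each mixed moment of $\mathbb H(n,\Lambda W)$ is a polynomial in $\Lambda$, homogeneous in every row. The moments for $W$ and $V$ therefore agree for all positive matrices, hence for all matrices. For the second claim take $n=2$ and apply the classical Cramér–Wold theorem. □

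**Lemma 3** *A multi-relational graphon $W$ is $s$-determined if and only if every sequence of multi-relational graphs whose $s$-fold aggregates converge to those of $W$ converges to $W$.*

*Proof* Aggregation is continuous in cut distance, so each subsequential limit $V$ of such a sequence satisfies $V\equiv_sW$. If $W$ is $s$-determined, compactness gives convergence. Otherwise choose $V\equiv_sW$ with $V\not\cong W$, and interleave sequences of graphs converging to $V$ and to $W$. □

**Example 1** Take two relations and three classes $A,B,C$ of mass $1/3$, where $C$ is a circle with uniform angle $\theta$. Define $W^+$ and $W^-$ by

$$W^\pm(\theta,A)=\tfrac12(1+\cos\theta,\ 1+\sin\theta),\qquad W^\pm(\theta,B)=\tfrac12(1\mp\sin\theta,\ 1\pm\cos\theta),$$

with value $(1,1)$ on $A\times A$ and $(0,0)$ on all remaining pairs. If $\lambda$ has polar angle $\alpha$, the reflection $\theta\mapsto2\alpha-\theta$ carries $\lambda\cdot W^+$ to $\lambda\cdot W^-$. So $W^+\equiv_1W^-$. However, the three-edge path labeled $1,2,1$ has density $4/81$ in $W^+$ and $1/18$ in $W^-$.

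The example uses the symmetry of the circle. The next section shows that any closed semialgebraic curve would serve as well.

## 4 When aggregates determine the limit

### 4.1 Sets of values

**Theorem 1** *Let $K\subseteq[0,1]^r$ be a nonempty compact semialgebraic set. The following are equivalent.*

*(a) Every multi-relational graphon with values in $K$ is $s$-determined.*

*(b) $\dim K\le s$ and $H_s(K;\mathbb R)=0$.*

*If (b) fails, then for every finite-dimensional space $L$ of $C^1$ functions on $\mathbb R^r$ there are $K$-valued graphons $W\not\cong V$ such that $\phi\circ W\cong\phi\circ V$ for all $\phi\in L^s$.*

In (a), the competing graphon $V$ is not assumed to take values in $K$.

**Remark 1** Suppose that each pair in a graph sampled from $W$ is declared an edge with a probability depending only on its set of labels. Unions, intersections and majority votes of relations are examples. The resulting graph is sampled from $\phi\circ W$ for a polynomial $\phi$ of degree at most $r$. By Theorem 1, even all these single-relation views together do not determine $W$ in general.

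### 4.2 Distributions of values

Theorem 1 rests on a criterion that needs no regularity.

**Definition 2** (*Ghost*) An *$s$-ghost* is a nonzero polynomial map $\Lambda\mapsto\tau_\Lambda$ from $\mathbb R^{s\times r}$ to a finite-dimensional space of measures on $\mathbb R^r$, such that $\Lambda_*\tau_\Lambda=0$ for all $\Lambda$. It is *carried by* $\nu$ if $\tau_\Lambda\ll\nu$ for all $\Lambda$.

No single nonzero measure is invisible in every projection. A ghost supplies, for almost every projection, a nonzero measure invisible in that projection, and it takes all these measures from one finite-dimensional space.

**Theorem 2** *Let $\nu$ be a probability measure on $[0,1]^r$. Every $W$ with $\nu_W\ll\nu$ is $s$-determined if and only if $\nu$ carries no $s$-ghost.*

**Theorem 3** *Suppose that $r-s$ linearly independent functionals $\ell$ on $\mathbb R^r$ have the property that $\ell_*\nu_W$ is singular with respect to Lebesgue measure. Then $W$ is $s$-determined.*

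For instance, single aggregates determine $W$ whenever all relations but one are stepfunctions or $\{0,1\}$-valued. The last relation may be arbitrary. The number $r-s$ is optimal: take a graphon with $s+1$ relations that is not $s$-determined and append $r-s-1$ constant relations.

**Corollary 1** *The $s$-determined multi-relational graphons form a dense $G_\delta$ set, and its complement is also dense.*

*Proof* Stepfunctions are dense, and they are $s$-determined by Theorem 3. For each $j$, the set of $W$ admitting some $V\equiv_sW$ at distance at least $1/j$ is closed by compactness. This proves the first claim.

For the second, take $W^+\equiv_sW^-$ with $W^+\not\cong W^-$ from Theorem 1. Add a disjoint copy of $W^\pm$ of small mass to any given graphon, with value zero between the two parts. The two results are close to the given graphon and have the same aggregates, but some connected motif has different densities in them. □

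## 5 Statistics determined by aggregates

**Definition 3** (*Observable statistic*) A statistic $T$ is *$s$-observable* if $T(W)=T(V)$ for all multi-relational graphons with $W\equiv_sV$.

By Corollary 1, the aggregates of a generic graphon determine all of its statistics. Far fewer statistics are determined at every graphon.

**Theorem 4** *A statistic is $s$-observable if and only if it is a polynomial in finitely many motif densities of $s$-fold aggregates.*

**Corollary 2** *The density of a connected motif $(F,c)$ is $1$-observable if and only if every labeling of $F$ that uses each relation as often as $c$ does is obtained from $c$ by an automorphism of $F$.*

Thus labeled stars and triangles are $1$-observable. The two soft rules of the Markov logic network in Sect. 8.3 of Alvarado et al. (2022) expand into such motifs, so their frequencies can be read from aggregates. The frequency of

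$$\mathit{friends}(x,y)\wedge \mathit{acquaintances}(y,z)\wedge \mathit{friends}(z,w)$$

cannot, as Example 1 already shows.

## 6 Technical results and proofs

### 6.1 Proof of Theorem 2

We first turn a space of measures into a pair of graphons.

**Lemma 4** *Let $\nu$ be a probability measure on $[0,1]^r$. Let $\mathcal E\ne0$ be a finite-dimensional space of measures $\tau\ll\nu$ of total mass zero. There are multi-relational graphons $W^+\not\cong W^-$ with $\nu_{W^\pm}\ll\nu$ such that $\phi\circ W^+\cong\phi\circ W^-$ for every continuous $\phi:\mathbb R^r\to\mathbb R^s$ for which $\phi_*$ is not injective on $\mathcal E$.*

*Proof* Take a basis $\tau_1,\dots,\tau_m$ of $\mathcal E$ and put

$$\rho=\sum_{\pi\in S_m}\operatorname{sgn}(\pi)\,\tau_{\pi(1)}\otimes\dots\otimes\tau_{\pi(m)} .$$

This is a nonzero measure of total mass zero on $([0,1]^r)^m$. After rescaling, $\rho=\mu^+-\mu^-$ with mutually singular probability measures $\mu^\pm\ll\nu^{\otimes m}$.

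If $\phi_*$ is not injective on $\mathcal E$, the measures $\phi_*\tau_i$ are linearly dependent, so their alternating product vanishes. Therefore $(\phi(z_1),\dots,\phi(z_m))$ has the same law under $\mu^+$ and $\mu^-$.

The graphon $W^\pm$ has classes $0,1,\dots,m$. Class $0$ has mass $2/3$, and the other classes have masses $a_j$ proportional to $2^j$. Every point carries a uniform label $\theta\in\mathbb R/\mathbb Z$. A point of class $0$ also carries an independent label $z=(z_1,\dots,z_m)$ with law $\mu^\pm$. Between this point and a point of class $j\ge1$, the value is $z_j$. On all other pairs the value is $g(\theta+\theta')$, where $g$ is a fixed Borel map sending the uniform law to $\nu$.

By construction $\nu_{W^\pm}\ll\nu$. For $\phi$ as above, the sampled arrays of $\phi\circ W^+$ and $\phi\circ W^-$ have the same law.

To distinguish the graphons, let $R_x$ be the law of $W^\pm(x,x')$ for fixed $x$ and random $x'$. The law of the random measure $R_{x_1}$ is invariant under $\cong$, since $R_{x_1}$ is the limit of the empirical distributions of the first row of the sampled array. In class $0$,

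$$R_x=\tfrac23\nu+\sum_{j=1}^ma_j\delta_{z_j}.$$

This measure determines $z$, because the $a_j$ have distinct subset sums. As $\mu^+\perp\mu^-$, there is a set of measures that contains $R_{x_1}$ with probability at least $2/3$ under $W^+$ and at most $1/3$ under $W^-$. □

*Proof of Theorem 2* Suppose that $\nu$ carries a ghost. Each $\tau_\Lambda$ has total mass zero, so Lemma 4 applies to their span. It gives $W^+\not\cong W^-$ with $\Lambda W^+\cong\Lambda W^-$ whenever $\tau_\Lambda\ne0$. These matrices are dense, so $W^+\equiv_sW^-$ by continuity.

Conversely, suppose that $\nu_W\ll\nu$, $V\equiv_sW$ and $V\not\cong W$. For some $n$, the difference of the laws of $\mathbb H(n,W)$ and $\mathbb H(n,V)$ is a nonzero measure $\rho$ on $([0,1]^r)^m$, where $m=\binom n2$. By Lemma 2 it has the following properties:

1. Each of the $m$ marginals of $|\rho|$ is absolutely continuous with respect to $\nu$.
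2. For every $\Lambda$, the image of $\rho$ under $z\mapsto(\Lambda z_1,\dots,\Lambda z_m)$ is zero.

Among all nonzero measures with these properties, choose one with $m$ minimal. The classical Cramér–Wold theorem gives $m\ge2$. Choose a Borel set $B$ with $\rho(B\times\cdot)\ne0$. This measure has property 1, so it fails property 2. Hence there is a monomial $M$ on $(\mathbb R^s)^{m-1}$ such that

$$\tau_\Lambda(A)=\int\mathbb 1_A(z_1)\,M(\Lambda z_2,\dots,\Lambda z_m)\,d\rho(z)$$

satisfies $\tau_\Lambda(B)\ne0$ for some $\Lambda$. The map $\Lambda\mapsto\tau_\Lambda$ is a polynomial with finitely many measures as coefficients. Property 1 gives $\tau_\Lambda\ll\nu$, and property 2 gives $\Lambda_*\tau_\Lambda=0$. Thus $\nu$ carries a ghost. □

### 6.2 Differential equations for ghosts

The condition $\Lambda_*\tau_\Lambda=0$ allows distant points to cancel each other. Polynomial dependence on $\Lambda$ turns it into a local condition.

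Multiplying the rows of $\Lambda$ by nonzero numbers does not change the kernel of $\Lambda_*$. So if a ghost is split according to its degrees in the rows, each nonzero component is again a ghost. From now on we assume that $\tau_\Lambda$ is homogeneous of degree $k_i$ in the row $\lambda_i$.

Fix $\lambda_2,\dots,\lambda_s$. For $\eta\in\mathbb R^r$ and $y'=(y_2,\dots,y_s)$, expand

$$\tau_{(\eta-y_2\lambda_2-\dots-y_s\lambda_s,\ \lambda_2,\dots,\lambda_s)}=\sum_{\alpha,\beta}\eta^\alpha\,y'^{\beta}\,\tau_{\alpha\beta}. \tag{2}$$

When $s=1$, the symbols $y'$ and $\beta$ are absent. The vector $\eta$ lies in the row space of the matrix on the left. By (1), the transform of the left side therefore vanishes at $\eta$. Comparing coefficients of $y'$, we obtain for every $\beta$

$$\sum_\alpha\eta^\alpha\,\hat\tau_{\alpha\beta}(\eta)=0\quad\text{for all }\eta,\qquad\text{that is,}\qquad\sum_\alpha(-\partial)^\alpha\tau_{\alpha\beta}=0. \tag{3}$$

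Note also that for $\eta=y_1\lambda_1+\dots+y_s\lambda_s$, the left side of (2) equals $y_1^{k_1}\tau_\Lambda$.

**Lemma 5** (*Localization*) *Let the ghost be supported in a compact set $K$. Let $z\in K$, and let $B$ be a closed ball centered at $z$ that contains no other point of $K\cap\Lambda^{-1}(\Lambda z)$. Then $\Lambda_*(\tau_\Lambda|_B)$ has a polynomial density in a neighborhood of $\Lambda z$.*

*Proof* Choose a smooth function $\psi$ supported in $B$ and equal to one on an open neighborhood $B'\subset B$ of $z$. The compact set $\Lambda((K\cap B)\setminus B')$ misses an open ball $O$ around $\Lambda z$. On $O$, the measures $\Lambda_*(\tau_\Lambda|_B)$ and $\Lambda_*(\psi\tau_\Lambda)$ agree.

By (3), the distributions $S_\beta=\sum_\alpha(-\partial)^\alpha(\psi\tau_{\alpha\beta})$ are supported in $(K\cap B)\setminus B'$. Multiply (2) by $\psi$, put $\eta=\sum_iy_i\lambda_i$, and evaluate the transforms at $\eta$. This gives

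$$y_1^{k_1}\,\widehat{\psi\tau_\Lambda}(\eta)=\sum_\beta y'^\beta\,\hat S_\beta(\eta).$$

By (1), $\partial_1^{k_1}\Lambda_*(\psi\tau_\Lambda)$ is thus a linear combination of derivatives of the distributions $\Lambda_*S_\beta$, and it vanishes on $O$. The same argument with row $i$ shows that $\partial_i^{k_i}\Lambda_*(\psi\tau_\Lambda)=0$ on $O$. All derivatives of order $k_1+\dots+k_s$ therefore vanish on $O$, so the distribution is a polynomial there. □

### 6.3 Proof of Theorem 1

**(b) implies (a).** By Theorem 2, it suffices to show that no ghost is supported in $K$. Suppose that one is. By (S2), we can fix $\Lambda$ with $\tau_\Lambda\ne0$ and with finite fibres on $K$. Triangulate a cube containing $\Lambda(K)$ in its interior as in (S3). For an open simplex $\Delta$, call the components of $K\cap\Lambda^{-1}(\Delta)$ the *sheets* over $\Delta$.

Each sheet is the image of a continuous section $\Delta\to K$. This section extends continuously to $\overline\Delta$. Indeed, its set of cluster values at a boundary point is a decreasing intersection of nonempty compact connected sets, so it is nonempty and connected. It also lies in a finite fibre, so it is a single point.

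On each open face the extension is again a continuous section, and its image is a sheet. The sheets therefore form a finite regular cell decomposition of $K$, and $\Lambda$ maps each closed cell homeomorphically onto a closed simplex.

For a sheet $\sigma$ put $m_\sigma=\Lambda_*(\tau_\Lambda|_\sigma)$. Given $z\in\sigma$, choose a closed ball around $z$ that meets only sheets whose closure contains $z$. Each such closure has just one point over $\Lambda z$, so Lemma 5 applies. By continuity of the extended sections, the ball contains the parts of these sheets lying over a small neighborhood of $\Lambda z$. Consequently,

$$\sum_{\sigma':\ z\in\overline{\sigma'}}m_{\sigma'}\quad\text{has a polynomial density near }\Lambda z. \tag{4}$$

In this sum, $\sigma$ is the only sheet over the simplex $\Delta=\Lambda(\sigma)$. We draw three conclusions.

- If $\dim\sigma<s$, then $\Delta$ is Lebesgue null. Restricting (4) to $\Delta$, for each $z\in\sigma$, gives $m_\sigma=0$.
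- If $\dim\sigma=s$, then $m_\sigma$ has a locally polynomial density. Since $\Delta$ is connected, this density is a single polynomial $P_\sigma$.
- If $\dim\sigma=s-1$, then $\Delta$ is a face of exactly two $s$-simplices $\Delta^+$ and $\Delta^-$. The density in (4) is the same polynomial on both sides, so

$$\sum_{\sigma'\text{ over }\Delta^+,\ \sigma\subset\overline{\sigma'}}P_{\sigma'}\;=\sum_{\sigma'\text{ over }\Delta^-,\ \sigma\subset\overline{\sigma'}}P_{\sigma'}. \tag{5}$$

Orient the $s$-dimensional sheets by pulling back the orientation of $\mathbb R^s$. The simplices $\Delta^+$ and $\Delta^-$ induce opposite orientations on $\Delta$. Hence (5) says that $\sum_\sigma P_\sigma[\sigma]$ is a cellular $s$-cycle with coefficients in the vector space of polynomials.

There are no cells of dimension $s+1$, and $H_s(K;\mathbb R)=0$. So this cycle is zero, and $m_\sigma=0$ for every sheet. Since $\Lambda$ is injective on each sheet, $\tau_\Lambda=0$, a contradiction.

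**If (b) fails.** Enlarge $L$ so that it contains the linear functions, and take a triangulation $h$ of $K$ as in (S1). The complex has a nonzero real $s$-cycle $Z$. If $\dim K>s$, take the boundary of an $(s+1)$-simplex. Otherwise use $H_s(K;\mathbb R)\ne0$.

For $\phi\in L^s$ define a measure on $K$ by

$$\int f\,d\tau_\phi=\int_Z(f\circ h)\;d(\phi_1\circ h)\wedge\dots\wedge d(\phi_s\circ h).$$

Every smooth $s$-form on $\mathbb R^s$ is exact and $\partial Z=0$, so Stokes' theorem gives $\phi_*\tau_\phi=0$. The map $\phi\mapsto\tau_\phi$ is multilinear. Its values therefore span a finite-dimensional space $\mathcal E$ of measures of total mass zero.

This map is not zero. On an open $s$-simplex occurring in $Z$, the injective $C^1$ map $h$ has rank $s$ at some point, by the constant rank theorem. For a suitable linear $\phi$, the Jacobian of $\phi\circ h$ is nonzero at that point. Since $h$ is injective, $\tau_\phi\neq0$. By multilinearity, $\tau_\phi\ne0$ on a dense subset of $L^s$.

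Choose a probability measure $\nu$ on $K$ with respect to which a basis of $\mathcal E$ is absolutely continuous. Lemma 4 gives $K$-valued graphons $W^+\not\cong W^-$ with $\phi\circ W^+\cong\phi\circ W^-$ for a dense set of $\phi\in L^s$. By continuity this holds for all $\phi\in L^s$. This proves the last assertion of the theorem, and linear $\phi$ show that (a) fails. □

### 6.4 Proof of Theorem 3

**Lemma 6** *If $\mu_0,\dots,\mu_d$ are singular measures on $\mathbb R$ and $\sum_j\xi^j\hat\mu_j(\xi)=0$ for all $\xi$, then every $\mu_j$ is zero.*

*Proof* Otherwise we may assume $\mu_d\neq0$, and clearly $d\ge1$. Integrate the identity $\sum_j(-\partial)^j\mu_j=0$ a total of $d$ times, starting to the left of all supports. This expresses $\mu_d$ as a locally bounded function, which is impossible for a nonzero singular measure. □

*Proof of Theorem 3* By Theorem 2, it suffices to exclude a ghost carried by $\nu_W$. After a linear change of variables, the given functionals are the first $r-s$ coordinates. In the notation of (2), put

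$$G_\beta(\eta,\xi)=\sum_\alpha\eta^\alpha\,\hat\tau_{\alpha\beta}(\xi).$$

We claim that for $0\le j\le r-s$, the function $G_\beta$ vanishes whenever $\eta_i=\xi_i$ for all $i>j$. For $j=0$ this is (3).

For the inductive step, fix all variables except $\eta_j$ and $\xi_j$, subject to $\eta_i=\xi_i$ for $i>j$. Then $G_\beta=\sum_a\eta_j^a\hat\mu_a(\xi_j)$, where each $\mu_a$ is absolutely continuous with respect to the $j$th marginal of $\nu_W$, and is therefore singular. By induction this expression vanishes for $\eta_j=\xi_j$. Lemma 6 shows that it vanishes identically, proving the claim.

Now let the last $s$ columns of $\Lambda$ form an invertible matrix. For each $\xi$ there is a unique $y$ such that $\eta=\sum_iy_i\lambda_i$ agrees with $\xi$ in the last $s$ coordinates. The claim and (2) give $y_1^{k_1}\hat\tau_\Lambda(\xi)=0$. So $\hat\tau_\Lambda$ vanishes off a hyperplane, and $\tau_\Lambda=0$. Such matrices are dense, which contradicts the definition of a ghost. □

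### 6.5 Proof of Theorem 4

Polynomials in motif densities of aggregates are clearly observable. Conversely, let $T$ be $s$-observable.

We may use arbitrary $\mathbb R^r$-valued kernels as tests. Indeed, if $W\equiv_sV$, then $T(c\mathbf 1+\epsilon W)=T(c\mathbf 1+\epsilon V)$ for $(c,\epsilon)$ near $(1/2,0)$. Both sides are polynomials in $(c,\epsilon)$, so $T(W)=T(V)$.

**Tensors.** For a connected loopless multigraph $F$ with at least one edge, collect the densities of all its labelings in the tensor

$$\mathbf t(F,W)=\int\bigotimes_{e=uv\in E(F)}W(x_u,x_v)\,dx\ \in\ (\mathbb R^r)^{\otimes E(F)}.$$

Automorphisms of $F$, including permutations of parallel edges, act on the tensor factors. The tensor $\mathbf t(F,W)$ lies in the subspace $X_F$ of invariants.

Choose a finite family of pairwise non-isomorphic $F$ containing all nontrivial components of the motifs in $T$. Put $X=\bigoplus_FX_F$ and $\mathbf t(W)=(\mathbf t(F,W))_F$. Then $T(W)=P(\mathbf t(W))$ for a polynomial $P$ on $X$.

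Let $N_F$ be the common kernel of the maps $\Lambda^{\otimes E(F)}$, and put $N=\bigoplus_F(N_F\cap X_F)$. As in Lemma 2, it does not matter whether $\Lambda$ ranges over all real matrices or over those of Definition 1. Every linear form vanishing on $N$ is a linear combination of coordinates of these maps, and

$$\Lambda^{\otimes E(F)}\,\mathbf t(F,W)=\mathbf t(F,\Lambda W).$$

It therefore suffices to prove that $P$ is invariant under translations by $N$.

By Schur–Weyl duality (Fulton & Harris, 1991, Lecture 6), $N_F$ is the sum of the isotypic components whose Young diagrams have more than $s$ rows. Equivalently, $N_F$ is spanned by the tensors that are alternating in some $s+1$ factors.

**Test kernels.** Fix $F$ in the family, a standard probability space $\Omega$, and an ordering $(u_e,v_e)$ of the ends of each edge. Take bounded measurable maps $w_e:\Omega^2\to\mathbb R^r$.

Form a kernel $U$ with one copy of $\Omega$ of mass $a_u$ for each vertex $u$, and one further class holding the remaining mass. Each edge $e$ adds $b_ew_e(g,g')$ to the value on the pair consisting of $g$ in class $u_e$ and $g'$ in class $v_e$. There are no other contributions.

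The vector $\mathbf t(U)$ is a polynomial in the parameters $a_u$ and $b_e$. Its $F'$-component expands as a sum over incidence-preserving maps from the vertices and edges of $F'$ to those of $F$. The monomial $\prod_ua_u\prod_eb_e$ selects the isomorphisms. Its coefficient therefore lies in $X_F$ and equals

$$\sum_{\pi\in\operatorname{Aut}F}\pi\cdot\int\bigotimes_{e\in E(F)}w_e(g_{u_e},g_{v_e})\,dg. \tag{6}$$

**Step 1: no nonzero polynomial vanishes at all the vectors $\mathbf t(U)$.** Constant maps $w_e$ in (6) show that the vectors $\mathbf t(U)$, over all kernels $U$, span $X$. Choose $U_1,\dots,U_d$ giving a basis.

Take a disjoint union of $n_i$ copies of each $U_i$, all of the same small mass $a$, with value zero elsewhere. Its $F$-component is $a^{v(F)}\sum_in_i\mathbf t(F,U_i)$, where $v(F)$ is the number of vertices. A polynomial on $X$ that vanishes on these vectors for all small $a$ also vanishes when $a=1$ is substituted. It then vanishes at all nonnegative integer combinations of a basis, so it is zero.

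**Step 2: differences are periods.** Let $D$ multiply each $X_F$ by $2^{-v(F)}$. If $W\equiv_sV$, the same holds for their disjoint unions with any kernel $U$, with masses $1/2$. Therefore

$$P\big(D(\mathbf t(W)+\mathbf t(U))\big)=P\big(D(\mathbf t(V)+\mathbf t(U))\big).$$

By Step 1, $\mathbf t(W)-\mathbf t(V)$ is a period of $P\circ D$. The periods of a polynomial form a linear subspace, which we call $S$. Since $DN=N$, it remains to show that $N\subseteq S$.

**Step 3: alternating tensors are periods.** Fix $F$, distinct edges $e_0,\dots,e_s$, and distinct standard basis vectors $\varepsilon_0,\dots,\varepsilon_s$ of $\mathbb R^r$, with span $R$. Let $O^+$ and $O^-$ be the two components of the orthogonal group of $R$, with their invariant probability measures. Put $p_{e_i}(g)=g\varepsilon_i$, and let $p_e$ be an arbitrary constant vector for every other edge.

Let $\kappa$ be the indicator of a small neighborhood of the identity. Define test kernels $U^\pm$ by taking $\Omega=O^\pm$ and

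$$w_e(g,g')=\kappa(g^{-1}g')\,p_e(g).$$

Every $s\times r$ matrix $\Lambda$ annihilates a nonzero vector of $R$. The reflection $J$ along that vector satisfies $\Lambda J=\Lambda$ on $R$. The map $g\mapsto Jg$ carries $O^+$ to $O^-$ and preserves the measure, $g^{-1}g'$ and $\Lambda p_e(g)$. Thus $U^+\equiv_sU^-$ for all parameter values. It follows that the difference of their coefficients (6) belongs to $S$.

Divide this difference by $\int\prod_e\kappa(g_{u_e}^{-1}g_{v_e})\,dg$, which is positive and the same for both signs. Under the resulting probability measure, each $g_u$ is uniform on $O^\pm$ by left invariance. Now shrink the neighborhood. Since $F$ is connected, all the $g_u$ become uniformly close to each other. As $S$ is closed, it contains the limit

$$\sum_{\pi\in\operatorname{Aut}F}\pi\cdot\Big(\int_{O^+}-\int_{O^-}\Big)\bigotimes_ep_e(g)\,dg. \tag{7}$$

In the factors $e_0,\dots,e_s$, the difference of integrals is twice the orthogonal projection of $\varepsilon_0\otimes\dots\otimes\varepsilon_s$ onto the tensors in $R^{\otimes(s+1)}$ on which each $g$ acts by $\det g$. In such a tensor, coordinate reflections force each of the $s+1$ indices to occur exactly once, and coordinate permutations force alternation. The projection is therefore a nonzero multiple of $\varepsilon_0\wedge\dots\wedge\varepsilon_s$.

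As the choices vary, the tensors inside the sum (7) span $N_F$. Their sums over $\operatorname{Aut}F$ span $N_F\cap X_F$. Hence $N\subseteq S$. □

*Proof of Corollary 2* On $X_F$, the density of $(F,c)$ is the inner product with the average $\bar\varepsilon_c$, over $\operatorname{Aut}F$, of the basis tensor indexed by $c$. By the preceding proof, this density is $1$-observable exactly when $\bar\varepsilon_c\perp N_F\cap X_F$. Since $N_F$ is invariant under $\operatorname{Aut}F$, this is equivalent to $\bar\varepsilon_c\perp N_F$. For $s=1$, the orthogonal complement of $N_F$ consists of the fully symmetric tensors. Finally, $\bar\varepsilon_c$ is fully symmetric exactly when the orbit of $c$ contains all rearrangements of $c$. □

## 7 Related work

### 7.1 Limits and uniqueness of multi-relational graphs

Borgs et al. (2010) proved that subgraph densities determine a graphon. Lovász and Szegedy (2010) constructed limits of decorated graphs, and Kunszenti-Kovács (2019) proved uniqueness for graphons with values in a Banach space. Alvarado et al. (2022) developed the vector setting used here, and Ganguly and Bhattacharya (2025) developed a limit theory for multiplex networks.

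In these theories a limit is identified by densities in which different edges may carry different labels. Our question is whether densities in one aggregate at a time suffice. We are not aware of an earlier treatment of it. The effects of merging layers have been studied for finite networks, for instance by De Domenico et al. (2015). There the vertex names are shared between aggregates, so the alignment problem does not arise.

### 7.2 Projections of measures

Rényi (1952) and Heppes (1956) studied which sets of projections determine a measure, and Gröchenig and Jaming (2020) treated measures on quadrics. Our problem differs in that all directions are available, but the same direction must be used for every entry of a sampled array. One then knows the transform of the array's law only on matrices of rank at most $s$. Such rank restrictions are familiar from Radon transforms on matrix spaces (Ournycheva & Rubin, 2004).

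The word "ghost" is borrowed from tomography. Lemma 5 is modeled on the constancy theorem for currents (Federer, 1969), and the vanishing of $\phi_*\tau_\phi$ in Sect. 6.3 is the usual degree argument. Lemma 6 is an elementary instance of the principle that differential constraints restrict singular measures (De Philippis & Rindler, 2016).

### 7.3 Polarization and independence of densities

The statistics in Theorem 4 are polarizations in the sense of invariant theory, where it is known that polarizations need not generate all invariants (Losik et al., 2006). Step 3 uses the classical distinction between the invariants of the orthogonal and special orthogonal groups. Step 1 adapts the disjoint-union method of Erdős et al. (1979).

## 8 Conclusions

Convergence of all aggregates of a sequence of multi-relational graphs does not imply convergence of the sequence. It does when the limiting aggregates are those of a stepfunction, of a generic multi-relational graphon, or of a graphon whose values lie on a semialgebraic forest. For $s$-fold aggregates and semialgebraic sets of values, the exact obstruction is a real $s$-cycle.

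Theorems 1 and 2 characterize classes defined by the values of a graphon. A class that carries a ghost may still contain $s$-determined members, and we do not characterize those individually. Lemma 3 uses compactness and gives no rate. It remains open how quickly closeness of the aggregates forces closeness in the multi-relational cut distance.
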